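# Interpreting Delta of Differential Privacy as a Change of Norm in Guessing Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once a metric on the data is fixed, the $\epsilon$ of pure differential privacy (DP) can be translated into an attacker's advantage in guessing attributes. We ask whether the $\delta$ of approximate DP can be absorbed into that metric. For the $\ell_\infty$ distance we show that it can, and we identify the resulting norm. For uniformly distributed cyclic attributes, the conversion loses only a factor $1+o(1)$ in $\epsilon$ as $\delta\to0$, uniformly over all dimensions and Boolean goals. For arbitrary priors, the upper bound holds with a constant factor. We deduce that the limiting advantage for Boolean goals over many attributes has one of only three orders: $1$, $1/\sqrt{\ln(1/\delta)}$, or $\delta$.

## 1 Introduction

Laud and Pankova [15] measure the strength of DP by the advantage it leaves to an attacker who approximates sensitive attributes. The attacker's goal is a Boolean combination of guesses, and the attributes are combined by the $\ell_\infty$ norm. Their analysis of pure DP applies to every mechanism. They leave open a similarly generic analysis of $(\epsilon,\delta)$-DP.

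One might expect $\delta$ to add about $\delta$ to the advantage. Suppose, however, that $n$ attributes are uniform on a circle of length $1$, and the attacker must guess half of them within $1/4$. Under pure DP with any fixed $\epsilon$, the advantage tends to $0$ as $n$ grows. With $\epsilon=2$ and $\delta=10^{-9}$, it can stay above $1.7\%$ (Sec. 6.1).

Since $\epsilon$ has a meaning only together with a metric, we can ask for a different kind of conversion. Is there a metric for which *pure* DP permits the same guessing as $(\epsilon,\delta)$-DP does for $\ell_\infty$? In this paper we find such a norm. Its unit ball consists of the biases of $n$ coins that are within relative entropy $\ln(1/\delta)$ of fair coins. We then use it to classify Boolean goals by how their advantage depends on $\delta$.

## 2 Related Work

We use metric DP [7] and the approximate version of it in [15, App. B]. Bounds on reconstruction such as [2, 14] see the goal through its prior success probability, which cannot distinguish our three classes. Swanberg et al. [20] bound the number of correct guesses when neighbouring databases differ in one record. Their bound has an additive term $n\delta$, and they leave goals that are not sums of individual successes open.

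Approximate DP can be replaced by pure DP in the local model [6]. Lin et al. [16] do this by post-processing, with $\ln(1/\delta)$ at least proportional to the output dimension. Our conversion changes the norm and puts no condition on the dimension. The error rate $\sqrt{n\ln(1/\delta)}/\epsilon$ for $n$ queries is known up to constants [9, 19]. Those results concern particular error measures, whereas we approximate the entire noise distribution, with the sharp constant.

Several tools are borrowed. The relation between Rademacher sums and mixtures of $\ell_1$ and $\ell_2$ is due to Montgomery-Smith [17]. Inequalities (4) and (5) have the form used by Hajłasz [13]. Lemma 2 adapts Petridis's proof of Plünnecke's inequality [18]. Normalized Lipschitz envelopes of mechanisms come from Borgs et al. [5], and Fitzsimons [11] uses them to purify a query release algorithm. Sec. 5.2 extends Friedgut's junta argument [12]. Its case $\delta=0$ also follows from Austin's theorem on $\ell_\infty$-Lipschitz functions [1]. Noise sensitivity was introduced in [3].

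## 3 Guessing Advantage and Approximate Privacy

### 3.1 Definitions

**Definition 1 (Approximate DP).** A mechanism $\mathcal M$ on a metric space $(X,d)$ is $(\epsilon,\delta)$-DP if, for all $x,x'\in X$ and all events $S$,
$$\Pr[\mathcal M(x)\in S]\le e^{\epsilon d(x,x')}\Pr[\mathcal M(x')\in S]+\delta .$$

Except in Sec. 4, the input is uniform on $X=(\mathbb R/\mathbb Z)^n$. The distance is $\ell_\infty$, so the diameter is $R=1/2$. We view functions on $X$ as periodic functions on $\mathbb R^n$.

A *goal* is a measurable set $W\subseteq X$ that is invariant under changing the sign of any coordinate. A guess $t$ wins if $t-x\in W$, so its prior success probability is the volume $|W|$. A Boolean function $g$ and precisions $r_i$ define the goal $\{z: g(c(z))=1\}$, where $c_i(z)=\mathbf 1[|z_i|\le r_i]$.

**Definition 2 (Guessing advantage).** $\mathrm{Adv}_{\epsilon,\delta}(W)$ is the supremum of $\Pr[t-x\in W]-|W|$ over all $(\epsilon,\delta)$-DP mechanisms and all ways of computing $t$ from $\mathcal M(x)$.

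Averaging Def. 1 over $x$, we see that the law $\nu$ of $t-x$ satisfies
$$\nu(S)\le e^{\epsilon\|h\|_\infty}\nu(S+h)+\delta\quad\text{for all }S,h. \tag{1}$$
We call such a law an *$(\epsilon,\delta)$-noise*. Adding it to $x$ is in turn $(\epsilon,\delta)$-DP. Hence $\mathrm{Adv}_{\epsilon,\delta}(W)=\sup_\nu\nu(W)-|W|$.

Put $L=\ln(1/\delta)$, and for $m\in[-1,1]$ let
$$\mathsf{kl}(m)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)} .$$

**Definition 3 (The norm of $\delta$).** The norm $\|\cdot\|_{[\delta]}$ has the unit ball
$$B=\Big\{m\in[-1,1]^n:\ \sum_i\mathsf{kl}(m_i)\le L\Big\}.$$

For $\delta\le2^{-n}$ this is the $\ell_\infty$ norm. The series gives $\mathsf{kl}(sm)\le s^2\mathsf{kl}(m)$ for $|s|\le1$, and $m^2/2\le\mathsf{kl}(m)\le m^2$. Thus
$$\max\big(\|z\|_\infty,\|z\|_2/\sqrt{2L}\big)\le\|z\|_{[\delta]}\le\max\big(\|z\|_\infty,\|z\|_2/\sqrt L\big). \tag{2}$$

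A probability density $f$ is *$\epsilon$-pure* if $f(x+z)\le e^{\epsilon\|z\|_{[\delta]}}f(x)$ for all $x,z$. These are the possible posteriors of mechanisms that are $(\epsilon,0)$-DP for the new norm. The largest advantage that any output of such a mechanism can give is therefore
$$\mathrm{Pure}^\delta_\epsilon(W)=\sup\Big\{\int_Wf:\ f\text{ is }\epsilon\text{-pure}\Big\}-|W| .$$
We fix $\gamma\in(0,1]$ and compare the two advantages.

### 3.2 From Pure to Approximate Privacy

Let $\sigma$ be a vector of independent fair signs, and suppose that $\langle v,m\rangle\le1$ for all $m\in B$. We claim that
$$\Pr[\langle v,\sigma\rangle>s]\le\delta^s\quad\text{for }s\ge1. \tag{3}$$
Otherwise, let $m$ be the mean of $\sigma$ conditioned on this event. Superadditivity of relative entropy with respect to a product measure gives $\sum_i\mathsf{kl}(m_i)\le sL$. Hence $m/s\in B$, although $\langle v,m\rangle>s$.

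Let $f$ be $\lambda$-pure, where $\lambda=\epsilon/(1+\gamma)$. Averaging over sign changes preserves purity and $\int_Wf$, so we assume that $f$ is even in each coordinate. Fix $h$ with $\|h\|_\infty=1$ and put $D=\langle\nabla\ln f,h\rangle$.

Under $f$, the signs of the coordinates are fair and independent given their absolute values. Also, $B$ is closed under coordinatewise multiplication by $h$. So (3) gives $\Pr_f[D>\lambda s]\le\delta^s$, and by integration $\mathbb E_f(D-\epsilon)_+\le\lambda\delta^{1+\gamma}/L$. For $q(t)=\int_{S+th}f$ we get
$$q'(t)=\int_{S+th}Df\le\epsilon q(t)+\lambda\delta^{1+\gamma}/L,\qquad\text{so}\qquad q(t)\le e^{\epsilon t}q(0)+e^{\epsilon t}\delta^{1+\gamma}/L .$$
If $L\ge1$ and $\epsilon t\le\gamma L$, the last term is at most $\delta$. This proves (1) whenever $\epsilon R\le\gamma L$.

### 3.3 From Approximate to Pure Privacy

The converse is harder, since (1) allows a different exceptional set for every $h$. We first combine these sets into one error function, and then remove it.

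Below, $C$ denotes absolute constants, and $\delta$ is sufficiently small in terms of $\gamma$ alone. Set
$$\theta=\gamma/3,\qquad a=\delta^{\theta/2}/\epsilon,\qquad b=L^2a,\qquad\beta=e^{4\epsilon b}-1 .$$
Convolving an $(\epsilon,\delta)$-noise with a probability kernel supported in $[-2b,2b]^n$ preserves (1). It moves the noise by at most $\beta+\delta$ in total variation. We may thus start from a noise with a smooth density $f$.

**Smoothing.** Let $\omega(s)$ be the probability density proportional to $(1-s^2/b^2)_+^4$. Let $k_m$ be the density of $w+a(\sigma-m)$, where $w\sim\omega$ and $\sigma$ is an independent sign with mean $m$. The next lemma, proved in App. A, says that biasing the sign acts as a translation up to second order.

**Lemma 1.** *If $a\le b/4$ and $|m|<1$, then*
$$\|\sqrt{k_m}-\sqrt{k_0}\|_2\le C|m|(a/b)^2,\qquad\|\sqrt{\omega(\cdot-am)}-\sqrt\omega\|_2\le C|m|a/b .$$

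Let $\kappa=k_0^{\otimes n}$, and let $\Pi_0$ be the law of $(u,\sigma)$ with $u\sim\omega^{\otimes n}$ and independent fair signs. Define $F=f*\kappa$ and
$$E_0(x)=\int\big(|f(x+z)-F(x)|-\beta F(x)\big)_+\kappa(z)\,dz,$$
$$E_1(x)=\int\big(f(x+u+a\sigma)-e^{2\epsilon a}f(x+u-a\sigma)\big)_+d\Pi_0 .$$
By (1), $\int E_1\le\delta$. Any two points of the support of $\kappa$ are within $4b$. For $z$ in this support, (1) and convexity show that both $(f(\cdot+z)-(1+\beta)F)_+$ and $(F-(1+\beta)f(\cdot+z))_+$ have integral at most $\delta$. Hence $\int E_0\le2\delta$.

**Comparing nearby points.** Fix $x$ and $m\in(1-\theta)B$, and put $x'=x+2am$. Draw $w\sim\omega^{\otimes n}$ and independent signs with $\mathbb E\sigma_i=m_i$. Let $u=am+w$, and let $\Pi$ be the law of $(u,\sigma)$. The points $z^\pm=x+u\pm a\sigma$ are $2a$ apart. Since $\|m\|_2^2\le2L$ and squared Hellinger distance is subadditive on products, we have the following properties.

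1. The vectors $z^+-x'$ and $z^--x$ have densities $\bigotimes_ik_{m_i}$ and $\bigotimes_ik_{-m_i}$. By Lemma 1, both are within $CL^{-3}$ of $\kappa$ in total variation.
2. The densities $\omega_1,\omega_0$ of $u$ under $\Pi,\Pi_0$ satisfy $\int(\omega_1-4\omega_0)_+\le4\|\sqrt{\omega_1}-\sqrt{\omega_0}\|_2^2\le CL^{-3}$.
3. The log-likelihood ratio of the signs is $\sum_iY_i$, where $Y_i=\ln(1+m_i\sigma_i)\le1$. Its mean is $\sum_i\mathsf{kl}(m_i)\le(1-\theta)^2L$, and $\sum_i\mathbb EY_i^2\le CL$. By Bernstein's inequality [4, Sec. 2.7], it exceeds $(1-\theta)L$ with probability at most $e^{-\theta^2L/C}\le L^{-3}$.

Discard the excess mass in each of these comparisons. What remains is a measure $\Pi'\le\Pi$ of mass $1-\zeta$, where $\zeta\le CL^{-3}$. It satisfies $\Pi'\le4\delta^{\theta-1}\Pi_0$, and under it the laws of $z^+-x'$ and $z^--x$ are dominated by $\kappa$. The domination by $\Pi_0$ gives
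$$\int f(z^+)\,d\Pi'\le e^{2\epsilon a}\int f(z^-)\,d\Pi'+4\delta^{\theta-1}E_1(x).$$
For any $\kappa'\le\kappa$ of mass $1-\zeta$, integrating $f(x+z)-F(x)$ against $\kappa-\kappa'$ gives
$$\Big|\int f(x+z)\,d\kappa'(z)-(1-\zeta)F(x)\Big|\le\zeta\beta F(x)+E_0(x).$$
We apply this at both $x$ and $x'$:
$$(1-\zeta-\zeta\beta)F(x')-E_0(x')\le e^{2\epsilon a}\big[(1-\zeta+\zeta\beta)F(x)+E_0(x)\big]+4\delta^{\theta-1}E_1(x).$$
Here $\zeta\beta\le C\epsilon a/L$ and $1-\zeta-\zeta\beta\ge1/2$. Put $H=2E_0+8\delta^{\theta-1}E_1$ and $\alpha=2\epsilon a(1+C/L)$. Then $\int H\le12\delta^\theta$, and
$$F(x')-H(x')\le e^\alpha\big(F(x)+H(x)\big)\quad\text{whenever }\|x-x'\|_{[\delta]}\le\rho:=2a(1-\theta). \tag{4}$$
The function $H$ does not depend on the direction $m$.

**Removing the error function.** Define
$$T\phi(x)=\max\Big(\phi(x),\ e^{-\alpha}\max_{\|z\|_{[\delta]}\le\rho}\phi(x+z)\Big).$$
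The following lemma is proved in App. B.

**Lemma 2.** *Let $f_0$ be positive and Lipschitz on $X$, let $\eta=\int(Tf_0-f_0)$, and let $s>0$. There is $G\ge0$ with $G(x+z)\le e^{(\alpha+2s)\|z\|_{[\delta]}/\rho}G(x)$ for all $x,z$, such that*
$$\|G-f_0\|_1\le e^{\alpha+2s}\eta/s+(e^{\alpha+2s}-1)\textstyle\int f_0 .$$

We take $f_0=(F-H)_++\delta$ and $s=\epsilon a/L$. By (4), $Tf_0-f_0\le2H$, so $\eta/s\le24L\delta^{\theta/2}$. All the approximation errors add up to at most $CL^2\delta^{\gamma/6}$, and normalizing $G$ at most doubles this. The normalized density is pure with the constant
$$\frac{\alpha+2s}{\rho}\le\frac{1+C/L}{1-\gamma/3}\,\epsilon\le(1+\gamma)\epsilon .$$

Together, Sec. 3.2 and Sec. 3.3 establish our main result.

**Theorem 1.** *For every $\gamma\in(0,1]$ there is $\delta_0>0$ such that the following holds for all $n$, all $\epsilon>0$ and all goals $W$.*

*(a) If $0<\delta\le\delta_0$, every $(\epsilon,\delta)$-noise is within total variation $\delta^{\gamma/7}$ of a $(1+\gamma)\epsilon$-pure density. In particular,*
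$$\mathrm{Adv}_{\epsilon,\delta}(W)\le\mathrm{Pure}^\delta_{(1+\gamma)\epsilon}(W)+\delta^{\gamma/7}.$$

*(b) If $0<\delta\le1/e$ and $\epsilon R\le\gamma L$, every $\epsilon/(1+\gamma)$-pure density that is even in each coordinate is an $(\epsilon,\delta)$-noise. In particular,*
$$\mathrm{Adv}_{\epsilon,\delta}(W)\ge\mathrm{Pure}^\delta_{\epsilon/(1+\gamma)}(W).$$

Part (a) used only shifts with $\epsilon\|h\|_\infty\le1$. If Def. 1 is required only at these distances, both bounds hold for small $\delta$ with no restriction on $\epsilon$.

## 4 Arbitrary Priors

For an arbitrary prior, we need to approximate the mechanism at every input. Let $X\subset\mathbb R^n$ be a closed box of $\ell_\infty$ diameter $R$. Let $\mathcal M$ be $(\epsilon,\delta)$-DP, with $0<\delta\le1/e$. We assume that it has jointly measurable densities $f(y|x)$ with respect to a complete $\sigma$-finite measure.

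Put $b_j=2^j\delta/\epsilon$, and let $J\ge0$ be the first index with $b_J\ge R$. For $j<J$, draw independent $w_i$ with density $b_j^{-1}\cos^2(\pi s/2b_j)$ on $[-b_j,b_j]$. Let $\kappa_{x,j}$ be the law of $x+w$, clipped to $X$. Let $\kappa_{x,J}$ be the point mass at one fixed point of $X$.

If $\|x-x'\|_{[\delta]}\le b_j/4$, then $\kappa_{x,j}\wedge\kappa_{x',j}$ has mass at least $\delta^{1/3}/2$. Indeed, the square root of the kernel has a derivative of $L^2$ norm $\pi/2b_j$. Its Hellinger affinity with a shift by $|z|\le b_j/4$ is therefore at least $1-\pi^2z^2/8b_j^2\ge e^{-4z^2/3b_j^2}$. By (2), the product of these affinities is at least $\delta^{1/6}$. The common mass is at least half the squared affinity, and clipping cannot decrease it.

Suppressing $y$, define
$$H(x)=2\delta^{-1/3}\sum_{j=0}^J\int\Big[\big(f(x)-e^{\epsilon b_j}f(w)\big)_++\big(f(w)-e^{\epsilon b_j}f(x)\big)_+\Big]\kappa_{x,j}(dw).$$
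By Def. 1, $\int H(y|x)\,dy\le4(J+1)\delta^{2/3}$.

Given $x,x'$, take the first $j\le J$ with $b_j\ge4\|x-x'\|_{[\delta]}$, or $j=J$ if there is none. Then $b_j\le b_0+8\|x-x'\|_{[\delta]}$. Compare $f(x')$ with $f(x)$ through a point $w$, and average $w$ over the normalized measure $\kappa_{x,j}\wedge\kappa_{x',j}$. This gives
$$f(x')-H(x')\le e^{2\delta+16\epsilon\|x-x'\|_{[\delta]}}\big(f(x)+H(x)\big). \tag{5}$$

The envelope $G(x)=\sup_{x'}e^{-16\epsilon\|x-x'\|_{[\delta]}}(f(x')-H(x'))_+$ is measurable in $y$ by the measurable projection theorem. By (5), it lies between $f-H$ and $e^{2\delta}(f+H)$. Thus $\int|G-f|\,dy\le C(J+1)\delta^{2/3}$ at every $x$. We may assume that this bound is below $1$, since otherwise a constant mechanism suffices. Both $G$ and $\int G\,dy$ change by a factor of at most $e^{16\epsilon\|x-x'\|_{[\delta]}}$ between $x$ and $x'$. Their quotient gives the next result.

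**Theorem 2.** *There is a mechanism $\mathcal M'$ that is $(32\epsilon,0)$-DP for $\|\cdot\|_{[\delta]}$ and satisfies*
$$\sup_{x\in X}d_{TV}\big(\mathcal M(x),\mathcal M'(x)\big)\le C\delta^{2/3}\ln(2+\epsilon R/\delta).$$

Any bound on success probability under pure DP for the new norm thus transfers to $\mathcal M$ with this additive error. The prior may be correlated, and the attacker may have side information.

## 5 Instantiation to Boolean Goals

We return to the uniform prior. Fix $\epsilon>0$ and a common precision $r$, with $p=2r\in(0,1)$. Let $g_n$ be Boolean functions, with $n$ ranging over an infinite set. Assume that their goals $W_n$ have volumes bounded away from $0$ and $1$. We study
$$A(\epsilon,\delta)=\limsup_n\mathrm{Adv}_{\epsilon,\delta}(W_n).$$

Write $\chi(z_i)=(c_i-p)/\sqrt{p(1-p)}$, and let $\hat g(S)$ be the coefficient of $\prod_{i\in S}\chi(z_i)$ in $g=g_n$. The goals are *locally correlated* if $\max_{1\le|S|\le k}|\hat g_n(S)|\not\to0$ for some $k$. They are *noise sensitive* if $\sum_{1\le|S|\le k}\hat g_n(S)^2\to0$ for all $k$.

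If $z$ is uniform and $\xi$ is independent of it with i.i.d. coordinates, then expanding $g$ gives
$$\mathrm{Cov}\big(\mathbf 1_W(z),\mathbf 1_W(z+\xi)\big)=\sum_{S\ne\emptyset}\varrho^{|S|}\hat g(S)^2,\qquad\varrho=\mathbb E\,\chi(z_1)\chi(z_1+\xi_1). \tag{6}$$

### 5.1 Lower Bounds

For $1\le|S|\le k$, take $f=1\pm\lambda\prod_{i\in S}\cos2\pi z_i$ with $\lambda=\min(1/2,\epsilon/4\pi k)$. This is an $(\epsilon,0)$-noise. With the right sign, its advantage is
$$\lambda\,|\hat g(S)|\Big(\frac{\sin\pi p}{\pi\sqrt{p(1-p)}}\Big)^{|S|}.$$
Locally correlated goals therefore have $A(\epsilon,0)>0$.

Next, let $u(z)=\mathbb E\mathbf 1_W(z+\xi)$, where $\xi$ is standard Gaussian. Then $u$ is $1$-Lipschitz for $\ell_2$, and $\varrho>0$ in (6). Put $\lambda=\epsilon/(4\sqrt{2L})$. For small $\delta$, (2) shows that $f=1+\lambda(u-|W|)$ is $\epsilon/2$-pure. Its advantage is $\lambda$ times (6). Unless the goals are noise sensitive, Theorem 1(b) gives $A(\epsilon,\delta)=\Omega(1/\sqrt L)$.

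Finally, publishing the input with probability $\delta$ gives the advantage $\delta(1-|W|)$.

### 5.2 Goals That Are Not Locally Correlated

Let $f$ be $\epsilon$-pure. By (2) and duality, we can measurably write $\nabla\ln f=u+v$, with $\|u\|_1\le\epsilon$ and $\|v\|_2\le\epsilon/\sqrt L$. All expectations here refer to the prior. Fix $\eta>0$ and put
$$F=\mathbb E[f\mid c],\quad\psi=\sqrt{F+\eta},\quad U_i=\mathbb E[f|u_i|\mid c_{-i}],\quad V_i=\mathbb E[fv_i^2\mid c_{-i}]^{1/2}.$$
With $\mu_i=\mathbb EU_i$, we have $\sum_i\mu_i\le\epsilon$ and $\sum_i\|V_i\|_2^2\le\epsilon^2/L$.

Let $D_i$ denote the difference between the values at $c_i=1$ and $c_i=0$. Let $s_i$ be the sum of these two values of $\psi$. Integrating along the $i$-th circle and using Cauchy–Schwarz,
$$s_i|D_i\psi|=|D_iF|\le\mathbb E[|\partial_if|\mid c_{-i}]\le U_i+s_iV_i .$$
Also $s_i\ge\max(|D_i\psi|,\sqrt\eta)$. So $D_i\psi=P_i+Q_i$, where $|Q_i|\le V_i$ and $|P_i|\le\min(\sqrt{U_i},U_i/\sqrt\eta)$.

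Hypercontractivity [10, Ch. 10] states that $\|P\|_4\le C_p^k\|P\|_2$ for polynomials of degree at most $k$ in $p$-biased bits. By duality and Hölder's inequality, the part of $P_i$ of degree at most $k$ satisfies
$$\|P_i^{\le k}\|_2^2\le C_p^{2k}\|P_i\|_{4/3}^2\le C_p^{2k}\|P_i\|_1\|P_i\|_2\le C_p^{2k}\mu_i^{3/2}/\sqrt\eta .$$

Let $J=\{i:\mu_i>\tau\}$, so that $|J|\le\epsilon/\tau$, and put $\psi_J=\mathbb E[\psi\mid c_J]$. The coefficients of $\sqrt{p(1-p)}D_i\psi$ are the $\hat\psi(S)$ with $i\in S$. We bound separately the sets with $|S|>k$ and the smaller sets that contain some $i\notin J$:
$$\|\psi-\psi_J\|_2^2\le\frac{\epsilon+\epsilon^2/L}{2k}+C_p^{2k}\epsilon\sqrt{\tau/\eta}+\frac{\epsilon^2}{2L}.$$
Choose $k$ and then $\tau$, independently of $n$ and $f$, so that the first two terms total at most $\eta$. Then
$$\int_Wf-|W|\le\eta+2\sqrt{1+\eta}\,\|\psi-\psi_J\|_2+(1+\eta)\big\|\mathbb E[g\mid c_J]-|W|\big\|_\infty .$$
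Since $|J|$ is bounded and the goals are not locally correlated, the last term tends to $0$. Letting $\eta\to0$ gives $\limsup_n\mathrm{Pure}^\delta_\epsilon(W_n)\le\epsilon\sqrt{2/L}$. By Theorem 1(a), $A(\epsilon,\delta)=O(1/\sqrt L)$, and hence $A(\epsilon,0)=0$.

### 5.3 Noise Sensitive Goals

Let $u(z)$ be the average of $\mathbf 1_W$ over $z+[-a,a]^n$, where $a>0$ is fixed. Its variance has the form (6) with $0\le\varrho<1$, and so tends to $0$. We average (1) first over this cube and then over $X$:
$$\nu(W)\le e^{\epsilon a}\int u\,d\nu+\delta,\qquad\int(u-|W|)_+\,d\nu\le e^{\epsilon R}\big\|u-|W|\big\|_1+\delta .$$
Letting $n\to\infty$ and then $a\to0$ gives $A(\epsilon,\delta)\le2\delta$.

We have now covered all cases.

**Theorem 3.** *For fixed $\epsilon>0$ and $\delta\to0$, exactly one of the following holds.*

1. *The goals are locally correlated, and $A(\epsilon,\delta)\ge A(\epsilon,0)>0$.*
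2. *The goals are neither locally correlated nor noise sensitive, and $A(\epsilon,\delta)=\Theta\big(1/\sqrt{\ln(1/\delta)}\big)$.*
3. *The goals are noise sensitive, and $A(\epsilon,\delta)=\Theta(\delta)$.*

## 6 Examples

### 6.1 Guessing More Attributes Than Expected

Suppose that the attacker needs at least $pn$ correct guesses. Then $W_n=\{Z\ge0\}$, where $Z=n^{-1/2}\sum_i\chi(z_i)$, and $|W_n|\to1/2$. Let $\Psi$ be the mean-zero primitive of $\chi$. It is a triangle wave with $\|\Psi\|_2^2=p(1-p)/12$. Writing $\Phi$ for the standard normal distribution function, we show that
$$\lim_n\mathrm{Pure}^\delta_\epsilon(W_n)=\Phi(\lambda)-\tfrac12,\qquad\lambda=\frac{\epsilon\|\Psi\|_2}{\sqrt{2L}}. \tag{7}$$

**Upper bound.** Let $q$ be bounded, nondecreasing and Lipschitz, with mean $\bar q$ under $\mathcal N(\lambda,1)$. The function
$$\varphi(s)=e^{(s-\lambda)^2/2}\int_s^\infty(q(t)-\bar q)\,e^{-(t-\lambda)^2/2}dt$$
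is nonnegative and solves $(s-\lambda)\varphi-\varphi'=q-\bar q$. It is bounded, as are its first two derivatives [8, Lemma 2.4].

An $\epsilon$-pure $f$ is at most $e^{O(\sqrt n)}$ by (2). Hoeffding's inequality then shows that the averages of $\chi(z_i)^2$ and $\Psi(z_i)^2$ converge in probability to $1$ and $\|\Psi\|_2^2$ under $f$, uniformly in $f$.

Put $\xi_i=n^{-1/2}\Psi(z_i)\varphi(Z-n^{-1/2}\chi(z_i))$. The argument of $\varphi$ does not depend on $z_i$. Taylor expansion and integration by parts in each $z_i$ give
$$\mathbb E_f[Z\varphi(Z)-\varphi'(Z)]=-\mathbb E_f\langle\nabla\ln f,\xi\rangle+o(1)\le\epsilon\,\mathbb E_f\|\xi\|_{[\delta]}+o(1).$$
Since $\|\xi\|_\infty=O(n^{-1/2})$ and $\mathsf{kl}(m)\sim m^2/2$ at $0$, we have $\|\xi\|_{[\delta]}\le\|\xi\|_2/\sqrt{2L}+o(1)$. The right side is thus at most $\lambda\mathbb E_f\varphi(Z)+o(1)$, which means that $\mathbb E_fq(Z)\le\bar q+o(1)$. Now let $q$ decrease to $\mathbf 1_{[0,\infty)}$.

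**Lower bound.** Let $k$ be the mean-zero primitive of $-\Psi/\|\Psi\|_2$, so that $\int k\chi=\|\Psi\|_2$. Put $N=n^{-1/2}\sum_ik(z_i)$ and $Q=\|\nabla N\|_2^2$. Then $\mathbb EQ=1$, and both $\|\nabla Q\|_2$ and the standard deviation of $Q$ are $O(n^{-1/2})$.

Clip $N$ at $\pm n^{1/8}$, and multiply it by a cutoff that falls linearly from $1$ to $0$ as $Q$ goes from $1+n^{-1/8}$ to $1+2n^{-1/8}$. The result $N'$ is $(1+o(1))$-Lipschitz for $\ell_2$. It satisfies $|N'|\le|N|$ and equals $N$ with probability tending to $1$.

For $0<\mu<\epsilon/\sqrt{2L}$ and large $n$, the density proportional to $e^{\mu N'}$ is $\epsilon$-pure by (2). The variables $N$ are uniformly subgaussian. The joint central limit theorem for $(Z,N)$ therefore shows that, under this density, $Z$ converges in law to $\mathcal N(\mu\|\Psi\|_2,1)$. This proves (7).

**Choosing $\epsilon$.** Fix $\Delta\in(0,1/2)$. By Theorem 1 and (7), the supremum of the $\epsilon$ with $A(\epsilon,\delta)\le\Delta$ is
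$$(1+o(1))\,\Phi^{-1}\big(\tfrac12+\Delta\big)\sqrt{\frac{24\ln(1/\delta)}{p(1-p)}}\qquad\text{as }\delta\to0 .$$
In particular, $A(\epsilon,0)=0$ for all $\epsilon$. For $p=1/2$, $\epsilon=2$ and $\delta=10^{-9}$, Theorem 1(b) applies with $\gamma=1/L$. It gives $A(\epsilon,\delta)\ge\Phi(0.0427)-1/2>0.017$.

### 6.2 An OR of AND-events

Suppose that there are $m$ records with $w$ attributes each, and the attacker must guess one whole record. Let $w\to\infty$ with $mp^w\to\ln2$, so that the prior success probability again tends to $1/2$. For $0<\varrho<1$, the sum in (6) equals
$$\big(1-2p^w+p^w(p+\varrho(1-p))^w\big)^m-(1-p^w)^{2m}\to0 .$$
These goals are noise sensitive. Their limiting advantage is at most $2\delta$ for every fixed $\epsilon$.

## 7 Conclusion

For continuous attributes with the $\ell_\infty$ distance, $\delta$ can be read as a change of norm, after which only pure DP has to be analyzed. Two goals with the same prior success probability can depend on $\delta$ in very different ways.

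We obtained the sharp constant only for the uniform prior on cyclic attributes, and did not optimize $\delta_0$. It remains open whether the constant $32$ of Theorem 2 can approach $1$, and what the exact advantage under Def. 1 is when $\epsilon R$ is not small compared with $\ln(1/\delta)$.

## A Biased Signs as Translations

We prove Lemma 1, after rescaling to $b=1$. The second estimate holds because $\sqrt\omega$ is Lipschitz with bounded support. For the first, put $t=s+am$ and $I=[t-a,t+a]$. Then
$$k_m(s)=\tfrac{1+m}2\omega(t-a)+\tfrac{1-m}2\omega(t+a),$$
$$\partial_mk_m(s)=a\Big[\tfrac{1+m}2\omega'(t-a)+\tfrac{1-m}2\omega'(t+a)-\frac1{2a}\int_I\omega'\Big].$$
The bracket is a difference of two averages of $\omega'$ on $I$. Since $|\omega''|\le C\sqrt\omega$, we get $|\partial_mk_m|\le Ca^2\max_I\sqrt\omega$.

Either $\omega$ is monotone on $I$, or $I\subseteq[-1/2,1/2]$. In both cases,
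$$\max_I\omega\le C\max(\omega(t-a),\omega(t+a))\le Ck_m(s)/(1-|m|).$$
Hence $|\partial_m\sqrt{k_m}|\le Ca^2/\sqrt{1-|m|}$ wherever $k_m>0$. Integration gives $|\sqrt{k_m}-\sqrt{k_0}|\le C|m|a^2$ pointwise. Both functions vanish outside $[-2,2]$, which finishes the proof. ∎

## B From One Step to All Distances

We prove Lemma 2. Choose $N$ such that $f_0$ belongs to the cone $\mathcal C$ of functions $\phi\ge0$ on $X$ with $\phi(x+z)\le e^{N\|z\|_\infty}\phi(x)$. This cone is closed under translations, maxima, minima and $T$.

Put $K=e^s$ and $\Lambda(\phi)=\int T\phi-K\int\phi$. By the Arzelà–Ascoli theorem, $\Lambda$ has a minimizer $\phi$ on $\{\phi\in\mathcal C:\phi\le f_0\}$. Write $d_k=\int(T^k\phi-T^{k-1}\phi)$. The inequality $\Lambda(\phi)\le\Lambda(f_0)$ reads
$$d_1+(K-1)\int(f_0-\phi)\le\eta. \tag{8}$$

For $u\in\mathcal C$, we have $T(\phi\vee u)=T\phi\vee Tu$ and $T(\phi\wedge u)\le T\phi\wedge Tu$. By minimality,
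$$\Lambda(\phi\vee u)\le\Lambda(u)+\Lambda(\phi)-\Lambda(\phi\wedge u)\le\Lambda(u).$$
As $\Lambda$ is homogeneous and translation invariant, the same conclusion holds for any positive multiple of a translate of $\phi$. The function $T^k\phi$ is a uniform limit of maxima of $T^{k-1}\phi$ with finitely many such functions. So $\Lambda(T^k\phi)\le\Lambda(T^{k-1}\phi)$, which means that $d_{k+1}\le Kd_k$.

Let $G_1=\sup_{k\ge0}K^{-2k}T^k\phi$. Then
$$\int(G_1-\phi)\le\sum_{k\ge1}K^{-2k}d_k\le\frac{d_1}{K-1},$$
and (8) gives $\|G_1-f_0\|_1\le\eta/s$. Explicitly,
$$G_1(x)=\sup_ze^{-(\alpha+2s)\lceil\|z\|_{[\delta]}/\rho\rceil}\phi(x+z).$$
Define $G$ by the same formula without the rounding. It satisfies the required ratio bound by the triangle inequality. Since $G_1\le G\le e^{\alpha+2s}G_1$, the $L^1$ bound follows. ∎
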